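# Maximal Multiplicity of Feedback Nash Equilibria in Scalar Discounted N-Player Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a scalar discounted linear quadratic game with $N$ players and arbitrary positive weights has the maximal number $2^N-1$ of linear feedback Nash equilibria (FNE). We give a necessary and sufficient condition for all but finitely many values of the open-loop gain, and a separate rule for the remaining values. The condition reduces to one explicit threshold unless the three largest weights agree to within a relative error $(N-1)^{-2}$. In general, the gains with maximal multiplicity can form exponentially many intervals. For integer data written in binary, deciding maximality is coNP-hard and counting FNE is #P-hard. For symmetric games we obtain the exact number of FNE at every gain, with thresholds expressible by radicals. This removes the unproved assumption in a recent multiplicity theorem and settles its case of odd $N$.

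**Index Terms:** Linear quadratic games, feedback Nash equilibrium, multiplicity, computational complexity.

## I. Introduction

Infinite-horizon linear quadratic (LQ) games can have many feedback Nash equilibria (FNE), even when the state is scalar. In continuous time, Engwerda [1], [2] showed that there are in general at most $2^N-1$ of them and studied how their number depends on the dynamics. In discrete time, two-player games are analyzed in [3], [4]. Nortmann, Sassano and Mylvaganam [5] represent the FNE of $N$-player games graphically and derive conditions for existence and multiplicity.

The closest work is by Cavalagli, Bemporad and Zanon [6]. Their Theorem 4.3 concerns games with open-loop gain $a$, discount factor $\gamma$ and a weight $\sigma$ shared by all players. It rests on a numerically motivated assumption about the roots of a scalar equation. Under that assumption it bounds the number of FNE and states that the maximum $2^N-1$ is reached if
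$$|a|\ge (N-1)\sqrt\sigma+\sqrt{\sigma+1/\gamma}.$$
Necessity is stated for even $N$. No necessary condition is obtained for odd $N$, and unequal weights are not covered.

We solve the maximal multiplicity problem for all $N$ and all positive weights, without that assumption. Theorem 3.4 is the general criterion. It shows that the role of parity in [6] is one instance of a parity rule that governs every game. Corollary 3.5 extracts a sharp threshold and explicit conditions under which the threshold is also necessary. Theorem 3.6 shows that no polynomial-time test covers all games unless P = NP. Hardness of counting equilibria is known for normal-form games [7]; here it arises with a single state variable. Finally, Theorem 4.1 gives the exact count for symmetric games, and shows that equality must be excluded from the inequality above.

The parametrization of FNE that we use comes from [1], [5], [6]. We claim no novelty for the upper bound $2^N-1$, which [6] attributes to [5]. We need it for complex solutions and prove that version. The proof uses a product over sign choices, a device also applied to Kuramoto models in [8].

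*Notation.* We write $[N]=\{1,\dots,N\}$, $\mathrm i$ for the imaginary unit and $\mathbb H$ for the open upper half-plane. Square roots are principal, and on the negative axis they are limits from $\mathbb H$. We set $\operatorname{sign}0=0$ and $\inf\emptyset=\infty$.

## II. Problem Statement

Consider $N\ge2$ players with dynamics and costs
$$x_{t+1}=ax_t+\sum_{i=1}^N u_{i,t},\qquad J_i=\sum_{t=0}^\infty\gamma^t r_i\left(\sigma_ix_t^2+u_{i,t}^2\right),\tag{1}$$
where $r_i,\sigma_i>0$ and $\gamma\in(0,1]$. Strategies are linear, $u_{i,t}=k_ix_t$. We order the players so that $\sigma_1\ge\dots\ge\sigma_N$, and put $\sigma_{N+1}=0$.

**Definition 2.1.** A vector $k\in\mathbb R^N$ is a FNE if no player $i$ can lower $J_i$, for any $x_0$, by changing $k_i$ alone. The number of FNE is denoted by $n(a)$. For fixed weights and discount factor, the gain $a$ is *maximal* if $n(a)=2^N-1$.

The map $(a,k)\mapsto(-a,-k)$ preserves equilibria, and the proof below shows that $n(0)=1$. We therefore take $a>0$ throughout. Define
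$$s_i(w)=\sqrt{w-\sigma_i},\qquad c(w)=(N-1)\sqrt w+\sqrt{w+1/\gamma}.$$

**Proposition 2.2 (cf. [5], [6]).** Through $k_i=-\sqrt w-y_i$, the FNE correspond bijectively to the real solutions $(w,y)$ of
$$y_i^2=w-\sigma_i\quad(i\in[N]),\qquad c(w)+\sum_{i=1}^N y_i=a.\tag{2}$$

*Proof.* Let $z=a+\sum_ik_i$. Each player can enforce $z=0$, so a FNE has finite costs, that is, $\gamma z^2<1$. Then $J_i$ is proportional to $(\sigma_i+k_i^2)/(1-\gamma z^2)$, which is stationary in $k_i$ when
$$k_i(1-\gamma z^2)+\gamma z(\sigma_i+k_i^2)=0.$$
A stationary point with value $\lambda$ is a global minimizer, because the convex quadratic $\sigma_i+k_i^2-\lambda(1-\gamma z^2)$ has a double zero there.

Each $-k_i$ has the sign of $z$, and hence so does $a$. The map $\xi(z)=(1-\gamma z^2)/(2\gamma z)$ is a bijection from $(0,\gamma^{-1/2})$ onto $(0,\infty)$. With $w=\xi^2$ we have $z=\sqrt{w+1/\gamma}-\sqrt w$, and stationarity reads $(k_i+\sqrt w)^2=w-\sigma_i$. Substituting into $a=z-\sum_ik_i$ gives (2). ∎

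A FNE is stabilizing exactly when $w>(1-\gamma)^2/(4\gamma^2)$. Under the standing condition $\sigma_1>(1-\gamma)^2/(4\gamma^2)$ of [6], all our counts are thus counts of stable FNE. We do not otherwise need that condition.

For $\epsilon\in\{\pm1\}^N$ let $f_\epsilon=c-a+\sum_i\epsilon_is_i$. The FNE with $w>\sigma_1$ correspond bijectively to the pairs $(\epsilon,w)$ with $w>\sigma_1$ and $f_\epsilon(w)=0$. Moreover,
$$f_\epsilon(w)=\Big(N+\sum_i\epsilon_i\Big)\sqrt w-a+o(1)\quad\text{as }w\to\infty\text{ in }\overline{\mathbb H}.\tag{3}$$

If $a\le\gamma^{-1/2}$, then (2) forces every $y_i<0$. Since $f_{(-1,\dots,-1)}$ is strictly decreasing, $n(a)\le1$. Hence only gains $a>\gamma^{-1/2}$ can be maximal.

## III. The General Setting

We first record that a maximal gain leaves no room for non-real or multiple solutions.

**Lemma 3.1.** Let $a>\gamma^{-1/2}$. System (2) has at most $2^N-1$ solutions with $w\in\mathbb C\setminus(-\infty,0]$ and $y\in\mathbb C^N$. If $a$ is maximal, then for every $\epsilon$:

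- (i) $f_\epsilon$ has no zero in $\overline{\mathbb H}\setminus[\sigma_1,\infty)$;
- (ii) its zeros in $(\sigma_1,\infty)$ are simple;
- (iii) if $\sigma_1=\sigma_2$, then $f_\epsilon(\sigma_1)\ne0$.

Furthermore, $a$ is maximal if and only if (iii) holds for every $\epsilon$ and all gains $a'\neq a$ sufficiently close to $a$ are maximal.

*Proof.* With $\xi=\xi(z)$, the product
$$P(z)=\prod_\epsilon\Big(z+N\xi-a+\sum_i\epsilon_i\sqrt{\xi^2-\sigma_i}\Big)$$
is even in each square root, so it is a Laurent polynomial in $z$. As $z\to0$, one factor tends to $-a$ and the others have simple poles.

On the circle $|z|=\gamma^{-1/2}$, both $\xi$ and the square roots are imaginary, so every factor has negative real part. This remains true as $a\to\infty$, when $P/a^{2^N}\to1$. The winding number of $P$ along the circle is therefore zero, and $P$ has exactly $2^N-1$ zeros inside it.

The map $w\mapsto\sqrt{w+1/\gamma}-\sqrt w$ sends $\mathbb C\setminus(-\infty,0]$ conformally into the punctured disc. Consider a solution $(w_0,y)$ in which $q$ of the $y_i$ vanish. If $q=0$, it contributes its multiplicity to the order of $P$. If $q\ge1$, it accounts for $2^q$ factors that are $O(|w-w_0|^{1/2})$, and so contributes at least $2^{q-1}$. This proves the bound. It also proves (i)–(iii), once we note that
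$$\operatorname{Re}f_\epsilon(w)\le\gamma^{-1/2}-a<0\qquad(w\le0).\tag{4}$$

Under (ii) and (iii), $n$ is constant near $a$. Indeed, the real solutions stay bounded by (3), and each is nondegenerate. For a solution with $w=\sigma_1>\sigma_2$, use $y_1$ as local coordinate; the last equation of (2) then has derivative $1$. Finally, if (ii) fails, the multiple zero splits into non-real zeros at gains arbitrarily close to $a$, and those gains are not maximal. These two observations prove the last assertion. ∎

Our criterion is stated in terms of the equations obtained by deleting the first $l$ square roots from $f_\epsilon$.

**Definition 3.2 (Virtual roots).** For $l\in[N]$ and a *tail* $e=(e_{l+1},\dots,e_N)\in\{\pm1\}^{N-l}$, let
$$H_e=c-a+\sum_{i>l}e_is_i .$$
A *virtual root of order $l$* is a pair $g=(e,\tau)$ with $\sigma_{l+1}<\tau<\sigma_l$ and $H_e(\tau)=0$. The gain $a$ is *regular* if, for every $l$ and $e$, we have $H_e(\sigma_l)\ne0$ and the zeros of $H_e$ in $(\sigma_{l+1},\infty)$ are simple.

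Each $H_e+a$ is a nonconstant algebraic function, so all but finitely many gains are regular.

Fix a regular $a>\gamma^{-1/2}$. If $\epsilon$ ends with $e$, then $\operatorname{Re}f_\epsilon=\operatorname{Re}H_e$ on $(-\infty,\sigma_l]$. By (4), the zeros $\tau_1<\dots<\tau_q$ of $\operatorname{Re}f_\epsilon$ in $(-\infty,\sigma_1]$ are exactly the virtual roots whose tail is a tail of $\epsilon$. The sign changes at each of them. We call $j$ the *depth* of the root at $\tau_j$. For $j\ge2$, its *parent* is the root at $\tau_{j-1}$. Depth and parent depend only on the virtual root, and not on the remaining entries of $\epsilon$.

For odd $l=2p-1$, define the *margin*
$$m_l=s_1+\dots+s_p-s_{p+1}-\dots-s_l .$$
The *exit point* of a virtual root $g=(e,\tau)$ of odd order $l$ is
$$w_g=\inf\{w\ge\sigma_1:\ |H_e(w)|<m_l(w)\}.\tag{5}$$

**Lemma 3.3.** On $\overline{\mathbb H}$ we have $0\le\operatorname{Re}s_1\le\dots\le\operatorname{Re}s_N$. If $l$ is odd and $\kappa\in\{-1,0,1\}^l$ has positive sum, then
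$$\operatorname{Re}m_l\le\operatorname{Re}s_1,\qquad \operatorname{Re}m_l\le\operatorname{Re}\sum_{i\le l}\kappa_is_i .$$

*Proof.* The ordering follows from $2(\operatorname{Re}\sqrt\zeta)^2=|\zeta|+\operatorname{Re}\zeta$, and it implies the first inequality. For the second, note that $\sum_{i\ge j}\kappa_i\ge\max\{2-j,\ j-l-1\}$. The right side is the corresponding sum of the coefficients of $m_l$. Summation by parts gives the claim. ∎

**Theorem 3.4 (Maximal multiplicity).** A regular gain $a>\gamma^{-1/2}$ is maximal if and only if both of the following hold:

1. every virtual root has odd order;
2. every virtual root has a finite exit point, which is smaller than that of its parent if it has one.

The finitely many non-regular gains are then decided by the last assertion of Lemma 3.1.

*Proof.* Necessity is proved in Appendix A. For sufficiency, choose for each virtual root $g$ a point $t_g$ in the set appearing in (5). Take it so close to $w_g$ that it is smaller than the point chosen for the parent. We have $t_g>\sigma_1$, because $m_l(\sigma_1)\le0$.

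Fix $\epsilon$, with virtual roots $g_1,\dots,g_q$ of orders $l_1,\dots,l_q$. By Lemma 3.3,
$$\operatorname{sign}f_\epsilon(t_{g_j})=M_j:=\operatorname{sign}(\epsilon_1+\dots+\epsilon_{l_j}).$$
Let $M_0$ be the sign of $f_\epsilon$ near $+\infty$. Its sign at $\sigma_1$ is $M_{q+1}=(-1)^{q+1}$. Since $t_{g_1}>\dots>t_{g_q}$, the number of zeros of $f_\epsilon$ in $(\sigma_1,\infty)$ is at least
$$\frac12\sum_{j=0}^q(-1)^j(M_j-M_{j+1})=\frac{1+M_0}2+\sum_{j=1}^q(-1)^jM_j .$$

Now sum over $\epsilon$. By (3), the first term contributes $2^N-1$. Each virtual root contributes zero, since its depth is fixed and its sign $M_j$ is reversed by negating $\epsilon_1,\dots,\epsilon_{l_j}$. Thus $n(a)\ge2^N-1$, and Lemma 3.1 gives equality. ∎

Next we derive an explicit threshold. Define
$$a^\star=\min_{w\ge\sigma_1}\Big(c(w)-s_1(w)+\sum_{i\ge2}s_i(w)\Big).\tag{6}$$
This is a strictly convex problem in the variable $s_1$, and $a^\star\ge c(\sigma_1)>\gamma^{-1/2}$.

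**Corollary 3.5.** Every $a>a^\star$ is maximal, and $a^\star$ is not. If some $a<a^\star$ is maximal, then there is an odd $l$ with $3\le l\le N$ such that
$$\sigma_l>\sigma_{l+1}\qquad\text{and}\qquad\sigma_l>\Big(1-\frac1{(N-1)^2}\Big)\sigma_1 .\tag{7}$$
In particular, $a>a^\star$ is necessary and sufficient for maximality in each of these cases:

- $N\ge3$ and $\sigma_3\le(1-(N-1)^{-2})\sigma_1$;
- $N$ is even and $\sigma_l=\sigma_{l+1}$ for all odd $l$ with $3\le l<N$.

*Proof.* Let $\epsilon^\star=(-1,1,\dots,1)$ and $\mathbf 1=(1,\dots,1)$.

If $a>a^\star$, pick $w_0>\sigma_1$ with $f_{\epsilon^\star}(w_0)<0$. Then $f_\epsilon(w_0)<0$ for all $\epsilon\ne\mathbf1$. By (3), each of the $2^N-2$ vectors $\epsilon\ne\pm\mathbf1$ gives a FNE with $w>w_0$. One more FNE lies on the path that follows $f_{\epsilon^\star}$ from $w_0$ down to $\sigma_1$ and then $f_{\mathbf1}$ up to infinity.

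Let $a=a^\star$. If $\sigma_1>\sigma_2$, the minimum in (6) is interior, which violates Lemma 3.1(ii). If $\sigma_1=\sigma_2$, it is attained at $\sigma_1$, which violates (iii).

Finally, let $a<a^\star$ be maximal. By Lemma 3.1 we may assume that it is regular. Since $f_{\mathbf1}(\sigma_1)\ge a^\star-a>0$, there is a virtual root $(e,\tau)$ with all $e_i=1$. By Theorem 3.4, its order $l$ is odd and $H_e(w)<m_l(w)\le s_1(w)$ for some $w\ge\sigma_1$. If $l=1$, this says $a>a^\star$. Hence $l\ge3$.

Every term of $H_e$ is nondecreasing, so $H_e(w)\ge(N-1)(\sqrt w-\sqrt\tau)$. Using the Cauchy–Schwarz inequality in the last step,
$$(N-1)\sqrt\tau>(N-1)\sqrt w-\sqrt{w-\sigma_1}\ge\sqrt{N(N-2)\sigma_1}.$$
Since $\sigma_{l+1}<\tau<\sigma_l$, we obtain (7). ∎

Theorem 3.4 may require examining many tails. The next result shows that no efficient test should be expected when the weights are clustered.

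**Theorem 3.6.** Consider games with $\gamma=1$ and integers $a,\sigma_1,\dots,\sigma_N$ written in binary. Deciding whether $a$ is maximal is coNP-hard, and computing $n(a)$ is #P-hard. Moreover, for each $\nu\ge1$ there are weights for $N=6\nu+3$ players such that the set of maximal real gains $a>0$ has at least $2^\nu$ connected components.

*Proof.* See Appendix B. ∎

## IV. The Symmetric Setting

Let all weights equal $\sigma$, and write $\bar\sigma=\sigma+1/\gamma$. Then $a^\star=(N-1)\sqrt\sigma+\sqrt{\bar\sigma}$ is the threshold of [6]. For $\gamma^{-1/2}<a<a^\star$ there is exactly one virtual root, and its order is $N$. This is why the parity of $N$ matters.

In this setting all intermediate counts can also be found. For $0\le p\le N/2$ put
$$G_p(u)=(N-1)\sqrt{u^2+\sigma}+\sqrt{u^2+\bar\sigma}-(N-2p)u .$$
For $p\ge1$ let $\alpha_p=\min_{u\in\mathbb R}G_p(u)$. Let $B_p=\binom Np$ if $p<N/2$, and $B_p=\frac12\binom Np$ if $p=N/2$.

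**Theorem 4.1.** In the symmetric game, for every $a>0$,
$$n(a)=1+\sum_{p=1}^{\lfloor N/2\rfloor}B_p\Big(1+\operatorname{sign}(a-\alpha_p)-\mathbf 1_{\{a=a^\star\}}\Big).\tag{8}$$
The thresholds satisfy $\alpha_1<\dots<\alpha_{\lfloor N/2\rfloor}\le a^\star$, with equality in the last step exactly for even $N$. Thus $a$ is maximal if and only if $a>\alpha_{\lfloor N/2\rfloor}$ and $a\ne a^\star$.

Each threshold is expressible by radicals:
$$\alpha_p=(N-1)\sqrt{\sigma(1-X^2)}+\sqrt{\bar\sigma(1-Y^2)},\tag{9}$$
where $(X,Y)$ is the unique solution in $[0,1)^2$ of
$$Y=N-2p-(N-1)X,\qquad\sigma X^2(1-Y^2)=\bar\sigma Y^2(1-X^2).\tag{10}$$

*Proof.* In (2), all $y_i$ have the same absolute value. Symmetric FNE solve $G_0(u)=a$. This has exactly one solution, since $G_0$ decreases strictly from $\infty$ to $0$.

Any other FNE splits the players into two nonempty sets, of sizes $p\le N-p$. There are $B_p$ such unordered partitions. In each, fix a part of size $p$, and write $y_i=u$ on it and $y_i=-u$ elsewhere. The FNE with this partition are the nonzero solutions of $G_p(u)=a$.

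For $p\ge1$, the function $G_p$ is strictly convex and tends to $\infty$ at both ends. The equation therefore has $1+\operatorname{sign}(a-\alpha_p)$ solutions. Zero is one of them exactly when $a=G_p(0)=a^\star$. This proves (8).

The minimizer of $G_p$ is positive for $p<N/2$ and zero for $p=N/2$. Together with $G_{p+1}-G_p=2u$, this gives the ordering.

For $u\ge0$ set $X=u/\sqrt{u^2+\sigma}$ and $Y=u/\sqrt{u^2+\bar\sigma}$. The pairs so obtained are exactly those in $[0,1)^2$ satisfying the second equation of (10). The first equation is $G_p'(u)=0$, and substituting it into $G_p$ gives (9). Eliminating $Y$ from (10) leaves a quartic in $X$. ∎

The two families of non-symmetric FNE postulated in [6, Assumption 4.2] therefore exist exactly when $a>\alpha_p$ and $a\ne a^\star$. They coincide for $p=N/2$. At $a=a^\star$, one root of each $G_p-a$ merges with the symmetric FNE, so the maximum is never attained at that gain.

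## V. Numerical Results

We evaluate the formulas in three cases.

For $N=3$ and $\sigma=\gamma=1$, we have $\alpha_1\approx3.224$ and $a^\star=2+\sqrt2\approx3.414$. There is one FNE for $a<\alpha_1$, there are four at $a=\alpha_1$ and at $a=a^\star$, and there are seven otherwise. The condition of [6] does not detect the interval $(\alpha_1,a^\star)$.

For $\gamma=1$ and weights $(1,1,3/4)$, Corollary 3.5 shows that there are seven FNE if and only if $a>5/2+\sqrt2$.

The experiments in [6] include $a=5$ with weights $(0.2,0.2,0.2,0.15,0.1,0.1,0.1)$. Here $a^\star\approx3.8556+\sqrt{0.2+1/\gamma}$. Corollary 3.5 certifies $127$ FNE for every $\gamma\ge0.902$, with no root search.

## VI. Conclusions

We characterized maximal multiplicity of linear FNE in scalar discounted LQ games with positive weights. One threshold decides the question unless the three largest weights nearly coincide. In the remaining regime, the answer depends on the orders and exit points of the virtual roots, and the decision problem is coNP-hard. Our reduction uses exponentially large integers, so it leaves open the complexity for polynomially bounded data.

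## Appendix

### A. Proof of necessity in Theorem 3.4

Let $a$ be regular and maximal. For a virtual root $g=(e,\tau)$ of order $l$, put $d=\operatorname{sign}H_e'(\tau)$ and $h=dH_e$. Hats denote the corresponding objects for the parent, and $\hat w$ is its exit point. If there is no parent, set $\hat\tau=-\infty$ and $\hat w=\infty$.

In both cases $\operatorname{Re}h<0$ on $(\hat\tau,\tau)$. If there is a parent, then $\hat d=-d$, and we write
$$h=-\hat h+\sum_{l<i\le\hat l}de_is_i,\qquad\Sigma(g):=\sum_{l<i\le\hat l}de_i .$$

There are finitely many virtual roots. We prove the following by induction on increasing $\tau$.

- **(A)** The order $l$ is odd, and $\sum_{i\le l}\kappa_i\sqrt{\sigma_i-\tau}>0$ for every $\kappa\in\{\pm1\}^l$ with positive sum.
- **(B)** We have $\sigma_1<w_g<\hat w$. There is a simple arc $\Gamma$ from $\tau$ to $w_g$, lying in $\mathbb H$ except for its endpoints, on which $\operatorname{Re}(h-m_l)=0$.
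- **(C)** We have $0<h(w)\le\sqrt{w-\tau}$ for $\tau<w\le w_g$.
- **(D)** If $g$ has a parent, then $\Sigma(g)\ge1$.

Statements (A) and (B) imply the theorem. Assume that all four hold for virtual roots located to the left of $\tau$. Let $\Omega$ be the Jordan domain bounded by $\hat\Gamma$ and $[\hat\tau,\hat w]$, or $\Omega=\mathbb H$ if there is no parent. Steps 1 and 2 concern only the case with a parent.

*Step 1: proof of (D).* By (C), $\hat h(\tau)>0$, so $l<\hat l$. The claim is clear if $de_i=1$ for all $l<i\le\hat l$. Otherwise, let $i$ be the smallest index in this range with $de_i=-1$. Then $\hat\tau<\sigma_i<\tau$.

Reversing $e_i$ replaces $\operatorname{Re}h$ by $\operatorname{Re}(h+2s_i)$. The latter agrees with $\operatorname{Re}h$ on $(-\infty,\sigma_i]$ and is positive at $\tau$. Its first zero $\tilde\tau\in(\sigma_i,\tau)$ defines a virtual root $\tilde g$ with the same parent and the same $d$. Its order satisfies $l\le\tilde l<i$.

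Statement (C) for $\tilde g$ gives $\tilde h(\tau)\le\sqrt{\tau-\tilde\tau}<s_i(\tau)$. Therefore
$$0=h(\tau)=\tilde h(\tau)-2s_i(\tau)+\sum_{l<j\le\tilde l}s_j(\tau)<(\tilde l-l-1)\,s_i(\tau).$$
Hence $\tilde l-l\ge2$, and $\Sigma(g)=\Sigma(\tilde g)-2+(\tilde l-l)\ge1$.

*Step 2: signs on the parent's arc.* Let $\kappa=0$, or let $\kappa\in\{\pm1\}^l$ have sum at least $-1$. We claim that $\phi=h+\sum_{i\le l}\kappa_is_i$ satisfies
$$\operatorname{Re}\phi>0\quad\text{on }\hat\Gamma\setminus\{\hat\tau\}.\tag{11}$$

The vector $(\kappa,de_{l+1},\dots,de_{\hat l})$ has positive sum. This follows from (D), together with the oddness of $\hat l$ when $\kappa\ne0$. By Lemma 3.3 and conjugation symmetry, $\psi=\operatorname{Re}(\phi+\hat h-m_{\hat l})$ is nonnegative.

The function $\psi$ is continuous on $\mathbb C$ and harmonic off $(-\infty,\sigma_1]$. Also $\psi(\tau)\ge\hat h(\tau)>0$, since $\operatorname{Re}\phi(\tau)=0$ and $\operatorname{Re}m_{\hat l}(\tau)\le0$. By the minimum principle, $\psi>0$ off $(-\infty,\sigma_1]$. As $\psi=\operatorname{Re}\phi$ on $\hat\Gamma$, we obtain (11).

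For $\kappa\neq0$, statement (A) for the parent also gives
$$\operatorname{Im}\phi(\hat\tau)>0.\tag{12}$$

*Step 3: $h>0$ on $(\tau,\hat w)$.* Suppose first that there is no parent. The function $h(w)/\sqrt{w-\tau}$ is bounded and continuous on $\overline{\mathbb H}$. Its imaginary part is nonnegative on $\mathbb R$, and hence on $\mathbb H$. By the Cauchy–Riemann equations, the function is nondecreasing on $(\tau,\infty)$. It is positive just to the right of $\tau$, which proves the claim.

Suppose now that there is a parent and that the claim fails. By regularity, there are points $\tau<t_+<t_-<\hat w$ with $\pm h(t_\pm)>0$. Let $C_\pm$ be the component of $\{w\in\overline\Omega:\pm\operatorname{Re}h(w)>0\}$ containing $t_\pm$. These two sets are disjoint, relatively open and path-connected.

The function $\pm\operatorname{Re}h$ attains its maximum over $\overline{C_\pm}$ at a point of $C_\pm$. By the maximum principle, this point is not in $\Omega$. Nor is it in $(\tau,\hat w)$, across which $\operatorname{Re}h$ is harmonic and symmetric. In view of (11), it lies on $\hat\Gamma\setminus\{\hat\tau\}$ for $C_+$ and in $(\hat\tau,\tau)$ for $C_-$.

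We thus have two disjoint paths in a closed Jordan domain whose endpoints alternate along the boundary. This is impossible.

*Step 4: construction of the arc and proof of (A).* For $0\le p\le\lceil l/2\rceil$ let
$$\phi_p=h-\sum_{i\le p}s_i+\sum_{p<i\le l}s_i .$$
Each $\phi_p$ equals $df_\epsilon$ for some $\epsilon$, so Lemma 3.1 applies to it. In particular, $\phi_p(\tau)$ is imaginary and nonzero.

The numbers $\operatorname{Im}s_i(\tau)=\sqrt{\sigma_i-\tau}$, $i\le l$, are positive and nonincreasing. Hence $\operatorname{Im}\phi_0(\tau)>0>\operatorname{Im}\phi_{\lceil l/2\rceil}(\tau)$. Fix the least $p$ with $t_0:=\operatorname{Im}\phi_p(\tau)<0$.

The function $\phi_p$ continues analytically from $\mathbb H$ across $\tau$, and $\operatorname{Re}\phi_p'(\tau)=h'(\tau)>0$. The curve defined by
$$\phi_p(w(t))=\mathrm it,\qquad w(t_0)=\tau,\qquad t\ge t_0,$$
therefore enters $\Omega$. A nonconstant holomorphic function is a power map in local coordinates, so the curve can be continued as long as it stays in $\Omega$.

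Since $\phi_p$ has no zero in $\Omega$, a maximal continuation ends at some $t_1\le0$. The curve is bounded by (3), and the algebraic function $\phi_p$ takes the value $\mathrm it_1$ only finitely often. So the curve converges to a point $w_1\in\partial\Omega$. It is a simple arc $\Gamma$, because $\phi_p$ is injective along it.

We have $\operatorname{Re}\phi_p(w_1)=0$ and $t_0<\operatorname{Im}\phi_p(w_1)\le0$. This rules out the following locations for $w_1$:

- the arc $\hat\Gamma$, by (11) and (12);
- the interval $(\hat\tau,\tau)$, where $\operatorname{Re}\phi_p=\operatorname{Re}h<0$;
- the point $\tau$, where $\operatorname{Im}\phi_p=t_0$;
- the interval $(\tau,\sigma_1]$, where $\operatorname{Re}\phi_p\ge h>0$.

The last item uses Step 3, Lemma 3.3, $\operatorname{Re}s_1=0$ and $p-1\le l-p$.

Consequently $\sigma_1<w_1<\hat w$ and $\phi_p(w_1)=0$. Since $h(w_1)>0$ and $s_1\le\dots\le s_l$ there, we must have $p>l/2$. Thus $l=2p-1$ and $\phi_p=h-m_l$. The smallest sum in (A) is $\operatorname{Im}\phi_{p-1}(\tau)$, which is positive by the choice of $p$. This proves (A).

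*Step 5: proof of (B) and (C).* Let $D$ be the Jordan domain bounded by $\Gamma$ and its mirror image. It meets $\mathbb R$ in $(\tau,w_1)$.

The function $\operatorname{Re}(h-m_l)$ is continuous on $\overline D$. It vanishes on $\partial D$, is positive on $(\tau,\sigma_1]$, and is harmonic in the rest of $D$. By the minimum principle, $h>m_l$ on $[\sigma_1,w_1)$. The zero $w_1$ of $h-m_l$ is simple by Lemma 3.1(ii), so $0<h<m_l$ just to its right. Hence $w_1=w_g$, which proves (B).

Finally, $\operatorname{Re}(h-\sqrt{w-\tau})$ is harmonic in $D$. On $\partial D$ we have
$$\operatorname{Re}h=\operatorname{Re}m_l\le\operatorname{Re}s_1\le\operatorname{Re}\sqrt{w-\tau}.$$
The maximum principle and Step 3 give (C). ∎

### B. Proof of Theorem 3.6

Let $v_1,\dots,v_\nu$ be positive integers with sum $V$, and let $\beta$ be an integer with $|\beta|\le V$. Let $Z$ be the number of $\zeta\in\{\pm1\}^\nu$ satisfying
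$$\sum_j\zeta_jv_j=\beta.\tag{13}$$
Deciding whether $Z>0$ is NP-complete [9]. Computing $Z$ is the counting version of subset sum, which is #P-hard [10]. We construct in polynomial time a game with $N=6\nu+3$ players, whose weights do not depend on $\beta$, such that
$$n(a)=2^N-1-2Z.\tag{14}$$

*Construction.* Put $S_j=10^{30j}V$ and $U_j=10^{13}S_j$. Let $\sigma_i=(NS_{\nu+1})^2-b_i^2$, where $(b_1,b_2,b_3)=(0,0,2)$. The remaining $b_i$ form $\nu$ consecutive blocks, the $j$-th of which is
$$\big(S_j,\ S_j,\ 100S_j,\ 100S_j,\ 200S_j+10v_j,\ 10^{12}S_j\big).$$
Set
$$a=N\sqrt{\sigma_1}+1+10\beta+(10^{12}+2)\sum_{j=1}^\nu S_j .$$

Write $w=\sigma_1+u^2$, so that $s_i=\sqrt{u^2+b_i^2}$. Then
$$f_\epsilon=\delta-1-10\beta+\sum_{i\le3}\epsilon_is_i+\sum_{j=1}^\nu\chi_j,$$
where
$$\delta=c-N\sqrt{\sigma_1},\qquad\chi_j=\sum_{i\in\text{block }j}\epsilon_is_i-(10^{12}+2)S_j .$$
For real $u^2\ge-4$ we have
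$$|\delta|\le\frac{|u|^2+1}{S_{\nu+1}},\qquad|\chi_j(u)-\chi_j(0)|\le\frac{6|u|^2}{S_j}.\tag{15}$$

Call block $j$ *neutral* if its signs are $(1,1,-\zeta_j,-\zeta_j,\zeta_j,1)$ for some $\zeta_j=\pm1$. In that case $\chi_j(0)=10\zeta_jv_j$. If all blocks after the $j$-th are neutral, then (15) shows that $\rho_j=\delta-1-10\beta+\sum_{j'>j}\chi_{j'}$ satisfies
$$|\rho_j(u)|\le21V+10^{-3}S_j\qquad(0\le u\le U_j).\tag{16}$$

*Claim.* Let $0\le j\le\nu$, and fix neutral signs in all blocks after the $j$-th. Let $Z_j$ be the number of ways to complete $\zeta_{j+1},\dots,\zeta_\nu$ to a solution of (13). As the first $6j+3$ signs vary:

- each $f_\epsilon$ has the sign of $\sum_{i\le6j+3}\epsilon_i$ at $u=U_j$;
- these functions have at least $2^{6j+2}-2Z_j$ zeros in $(0,U_j)$ altogether.

*Base case.* For $j=0$,
$$f_\epsilon=\rho_0+(\epsilon_1+\epsilon_2)u+\epsilon_3\sqrt{u^2+4}.$$
The sign at $U_0$ follows from (16). By (15), for $-4\le u^2\le0$ the value of $\rho_0$ is within $0.01$ of $10(\sum_j\zeta_jv_j-\beta)-1$.

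If (13) fails, all eight functions have the same sign at $u=0$, so four of them change sign. If (13) holds, the functions with signs $(-1,-1,1)$ and $(1,1,-1)$ change sign.

*Induction step.* Let $j\ge1$ and $q=6j-3$, and let $\eta_1,\dots,\eta_6$ be the signs in block $j$. For $r\in\{0,2,4,6\}$ put $T_r=\sum_{i\le q+r}\epsilon_i$, which is odd, and $M_r=\operatorname{sign}T_r$.

Measure $u$ and $f_\epsilon$ in units of $S_j$. By (16) and $|s_i-u|\le b_i$, on $0\le u\le10^{13}$ the function $f_\epsilon$ is within $0.01$ of
$$\begin{aligned}T_0u&+(\eta_1+\eta_2)\sqrt{u^2+1}+(\eta_3+\eta_4)\sqrt{u^2+100^2}\\&+\eta_5\sqrt{u^2+200^2}+\eta_6\sqrt{u^2+10^{24}}-10^{12}-2 .\end{aligned}$$

Let $\mathcal A$ be the set of sign vectors with $\eta_5=\eta_6=1$. Let $\mathcal B\subset\mathcal A$ consist of those that also have $\eta_3=\eta_4=-1$. Direct evaluation gives the following.

| $u$ | sign vectors | estimate | $\operatorname{sign}f_\epsilon$ |
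|---|---|---|---|
| $0$ | $\mathcal A\setminus\mathcal B$ | $f_\epsilon>195$ | $+1$ |
| $0$ | all others with block $j$ not neutral | $f_\epsilon<-1$ | $-1$ |
| $10$ | $\mathcal B$ | $\lvert f_\epsilon-10T_2\rvert<3$ | $M_2$ |
| $10^5$ | $\mathcal A$ | $-2<f_\epsilon-10^5(T_4+1)<-1$ | $M_4$ |
| $10^{13}$ | all | $\lvert f_\epsilon-10^{13}T_6\rvert<2\cdot10^{12}$ | $M_6$ |

The last row proves the first part of the claim. If block $j$ is not neutral, counting sign changes as in the proof of Theorem 3.4 shows that $f_\epsilon$ has at least
$$\frac{1+M_6}2-M_4\mathbf 1_{\mathcal A}(\epsilon)+M_2\mathbf 1_{\mathcal B}(\epsilon)\tag{17}$$
zeros in $(0,U_j)$.

If block $j$ is neutral, we start from the sign $M_0$ at $U_{j-1}$ instead of the sign $-1$ at $0$. The number of zeros in $(U_{j-1},U_j)$ is then at least (17) minus $(1+M_0)/2$. For each of the two neutral patterns, these losses add up to $2^{q-1}$. The induction hypothesis supplies $2^{q-1}-2Z_{j-1}$ further zeros in $(0,U_{j-1})$, and the two values of $Z_{j-1}$ add up to $Z_j$.

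The signs $M_6$, $M_4$ and $M_2$ sum to zero over all vectors, over $\mathcal A$ and over $\mathcal B$, respectively. Hence (17) sums to $2^{6j+2}$, and the claim follows.

*Proof of (14).* The claim for $j=\nu$ gives $2^{N-1}-2Z$ FNE with $0<u<U_\nu$. By (3), each of the $2^{N-1}-1$ vectors $\epsilon\ne-\mathbf1$ with negative sum gives one more FNE beyond $U_\nu$. So $n(a)\ge2^N-1-2Z$.

Conversely, take the neutral signs given by a solution of (13). The function $\rho_0+\sqrt{u^2+4}$ changes sign as $u^2$ runs from $-4$ to $0$. Its zero yields two non-real solutions of (2), with $y_1=-y_2=\pm u$. These are distinct for distinct $\zeta$. Lemma 3.1 now gives $n(a)\le2^N-1-2Z$. This proves (14), and with it both hardness statements.

*Number of components.* Take $v_j=2^{j-1}$, so that $V=2^\nu-1$. Then $Z>0$ exactly for odd $\beta\in[-V,V]$. The $2^\nu-1$ even values of $\beta$ give maximal gains. Non-maximal gains separate them from one another and from the unbounded component provided by Corollary 3.5. There are therefore at least $2^\nu$ components. ∎
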